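# Accuracy limits of the digitized Ising machine in unclipped annealing and clipped steady states

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Ising machine digCIM couples analog spins through their signs, and was proposed as a solver for which temperature annealing alone suffices. We prove limits on its continuous-time dynamics that no amount of running time removes. They hold in two settings. One is the unclipped machine with a centered Gaussian start, under any preset schedule of nondecreasing gain and nonincreasing temperature. The other is the steady state at any temperature, for negative gain $a$ and clipping threshold $B$ with $|a|B$ bounded below. We construct weighted planar graphs in which a fraction $1-\epsilon$ of the weight can be cut, while digCIM cuts more than $1/2+\epsilon$ only with exponentially small probability. Its worst-case approximation ratio in these settings is therefore exactly that of a random guess. We also prove that, in the same settings, digCIM misses the ground state of the Gaussian Edwards–Anderson model by an extensive energy in every dimension $d\ge2$.

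---

Analog Ising machines search for low-energy spin configurations by letting continuous amplitudes evolve under noise [1]. A basic question about any such machine is whether its errors disappear when it is given more time. For simulated annealing they do: sufficiently slow cooling finds the ground state of every instance [2].

The problem to be solved is

$$E_0=\min_{\sigma\in\{\pm1\}^N}E(\sigma),\qquad E(\sigma)=-\sum_{i<j}J_{ij}\sigma_i\sigma_j ,$$

with $J$ symmetric and zero on the diagonal. We write $H_i(\sigma)=\sum_jJ_{ij}\sigma_j$ for the local fields and $W=\sum_{i<j}|J_{ij}|$ for the total weight. When all $J_{ij}\le0$ this is Max-Cut, and $\sigma$ cuts the weight $(W-E(\sigma))/2$.

The coherent Ising machine (CIM) can miss the optimum because its amplitudes are unequal [3, 4]. Remedies include clipping the amplitudes, as in simCIM [5], and digitizing the interaction, as in discrete simulated bifurcation [6]. Zhou *et al.* [7] compared these designs through their phase diagrams and proposed digCIM,

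$$dx_i=\big[a\,x_i+H_i(\sigma)\big]dt+\sqrt{2T}\,d\beta_i,\qquad \sigma=\operatorname{sgn}x. \tag{1}$$

Here the $\beta_i$ are independent Brownian motions, and clipping is reflection at $\pm B$.

For $a<0$, the noiseless fixed points of Eq. (1) obey $\sigma_i=\operatorname{sgn}H_i$, the zero-temperature TAP condition. Reference [7] concludes that digCIM can attain Sherrington–Kirkpatrick (SK) ground states for all $a$ and $B$. It recommends the region $a<0$, notes that clipping is unnecessary there, and applies the method to general benchmarks, including planar and toroidal graphs. Later simulations give an accurate estimate of the SK ground-state energy [8].

In this letter, we determine how far the recommendation extends beyond the SK model. A ground state is indeed stable under Eq. (1), but the noise need not select it. The noise can instead drive the system into a local minimum that is barely better than a random configuration.

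*Two settings.* Fix $b>0$. A *run* means either of the following.

- An *annealed run* has $B=\infty$. On $[0,t_f)$, the gain $a(t)$ is bounded and nondecreasing, of either sign, and $T(t)$ is positive and nonincreasing. The $x_i(0)$ are independent centered Gaussians with a common variance, possibly zero. The signs are read at $t_f$.
- A *steady-state run* samples the stationary law for constants $a<0$, $T>0$ and $B\le\infty$ with $|a|B\ge b$.

All parameters are set before the run, and they may depend on $J$ in any way. There is no bound on $t_f$.

*Worst-case accuracy.* Our first result gives the exact approximation ratio of these runs.

**Theorem 1.** *For all $\epsilon,b>0$ there are $c>0$ and planar weighted Max-Cut instances of arbitrarily large size $N$ with the following properties. Some cut has weight at least $(1-\epsilon)W$. In every run,*

$$\Pr\big[\text{decoded cut}\ge(\tfrac12+\epsilon)W\big]\le e^{-cN}.$$

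The constant $1/2$ is optimal, since a very hot annealed run returns an almost uniformly random cut. By a union bound, even the best of $e^{cN/2}$ restarts or preset readouts fails with high probability. For comparison, semidefinite programming guarantees the ratio $0.878$ [9].

*Generalization to random instances.* An error also persists on a standard spin glass.

**Theorem 2.** *Let $d\ge2$ and $b>0$. Put independent standard Gaussian couplings on the nearest-neighbor edges of the $d$-dimensional torus with $N$ sites and equal sides. There is $c=c(d,b)>0$ such that, with probability tending to one over the couplings, every run has mean decoded energy*

$$\langle E\rangle\ge E_0+cN.$$

The undigitized simCIM has no such floor. For $a>0$ and finite $B$, its steady state is the Gibbs measure of $-\frac a2|x|^2-\frac12x^{\mathsf T}Jx$ on the box. This potential is strictly concave in each coordinate, so its minimizers are exactly the ground-state corners, and the measure concentrates there as $T\to0$. On our instances the ranking proposed in Ref. [7] is thus reversed at long times.

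*Mechanism.* Take $a=-1$. Reversing a spin against a field $h$ changes the energy by $2h$, but in Eq. (1) it happens at a rate of roughly $e^{-h^2/2T}$. Many small steps are therefore much cheaper than one large step. If a coupling $K$ is shared among $M'$ pendant spins, the noise can reverse them all at a cost of roughly $K^2/M'$ in the exponent. They still exert the full field $K$.

We attach such a bundle to one end of an almost ferromagnetic chain. Each reversal of the bundle injects a domain wall, which slides along the chain and joins a queue at the far end. When the chain is full, the bundle can no longer move any wall. Bonds carrying about half of the weight are then violated.

To defeat fast cooling as well, we route the ferromagnetic bonds through many weakly coupled spins. Noise hides these bonds early in the run, and the chain orders into the same jammed state. The Supplementary Materials (SM) assign to each run a noise level $\theta_*$, the lowest at which it dwells for a long time. Each chain fails unless $\theta_*$ lies in its own window. Combining chains with disjoint windows proves Theorem 1.

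For Theorem 2, a frustrated ring with a gentle ramp of couplings takes the place of the chain. Such rings occur with positive density in a Gaussian lattice.

*Relation to earlier work.* It is classical that nonequilibrium noise can change which state is most stable [10], and that it can drive motion along a sawtooth [11]. State-dependent noise [12] and quadratic escape costs [13] play a similar role in evolutionary games. Our comparison of entry and exit costs follows the ideas of Freidlin and Wentzell [14] and Ellison [15]. We prove the version we need, which is uniform over schedules.

Among Ising solvers, the Digital Annealer can also have a non-Gibbs steady state, yet it converges to ground states under slow cooling [16]. Approximation ratios of oscillator machines are discussed in Ref. [17]. Lower bounds for simulated annealing, such as Ref. [18], necessarily restrict the running time. We know of no earlier rigorous limit on the accuracy of digCIM.

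*Conclusion.* Satisfying the TAP condition does not make a machine an exact annealer. In the two settings above, no tuning lifts digCIM above the ratio $1/2$ or removes its error on lattice spin glasses.

The graphs in Theorem 1 are disconnected and have widely separated weights, and the constant in Theorem 2 is very small. Neither result conflicts with the benchmarks of Refs. [7, 8], and neither decides the SK case. We do not treat reheating, feedback schedules, momentum or finite time steps. Nor do we treat clipping combined with nonnegative gain or with time-dependent parameters.

---

# Supplementary Materials

Throughout, $\Phi$ is the standard normal distribution function and $\Delta_i=\sum_j|J_{ij}|$. The *stability* of spin $i$ is $\sigma_iH_i$.

## 1. Rescaling and the noise level

Equation (1) is invariant under $(J,x,B,T)\mapsto(\lambda J,\lambda x,\lambda B,\lambda^2T)$. We may therefore build our examples with $b$ as large as needed, and scale them down afterwards.

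**Annealed runs.** Put $G(t)=\exp(-\int_0^ta)$ and $I(t)=\int_0^tG$. Use the amplitudes $z=Gx/I$ and the new time $\log I$, again called $t$. The signs are unchanged, and

$$dz_i=\big[-z_i+H_i(\sigma)\big]dt+\sqrt{2T}\,d\beta_i,\qquad -\infty<t\le t_f. \tag{S1}$$

The new $T$ is the old one multiplied by $G/I$. In the old time, $I/G=\int_0^t\exp(\int_{t-r}^ta)\,dr$ increases from zero, because $a$ is nondecreasing. Hence the new $T$ is nonincreasing and diverges as $t\to-\infty$.

Integrating gives

$$z_i(t)=\eta_i(t)+\int_{-\infty}^te^{r-t}H_i(\sigma(r))\,dr,\qquad |z_i-\eta_i|\le\Delta_i. \tag{S2}$$

Here $\eta_i(t)=e^{-t}\tilde\beta_i(V(t))$ for independent Brownian motions $\tilde\beta_i$, and

$$V(t)=\operatorname{Var}x_i(0)+\int_{-\infty}^t2T(r)e^{2r}dr.$$

The *noise level* $v=e^{-2t}V$ is the variance of $\eta_i$. It satisfies

$$v\ge T,\qquad \dot v=2(T-v)\le0,\qquad v(t+r)\ge e^{-2r}v(t)\quad(r\ge0). \tag{S3}$$

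Consider an interval of length at most one on which $v\le\theta$. The reflection principle and $2e^2<15$ give

$$\Pr\big[\sup|\eta_i|\ge y\big]\le2e^{-y^2/(15\theta)}. \tag{S4}$$

For $\theta\in\{1,\frac12,\frac14,\dots\}$, the *epoch* $\theta$ is the time interval on which $\theta/2<v\le\theta$. Only finitely many epochs are nonempty. The *dwell level* $\theta_*$ is the smallest $\theta$ whose epoch has length at least $e^{1/\theta}$. If there is none, $\theta_*=\infty$.

**Steady-state runs.** Multiplying amplitudes, time and temperature by $|a|$ gives Eq. (S1) with constant $T$ and reflection at $\pm|a|B$. We set $\theta_*=T$, the rescaled temperature.

Let $\eta_i$ be the stationary reflected process with $J=0$, driven by the same noise. The $\eta_i$ are independent, with density proportional to $e^{-\eta^2/2T}$ between the boundaries. Reflection can only decrease $|z_i-\eta_i|$, so again $|z_i-\eta_i|\le\Delta_i$.

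**Traps.** A sign pattern $\tau$ on a set $S_0$ is a *trap with margin $\gamma$* if $\tau_iH_i(\sigma)\ge\gamma$ for all $i\in S_0$ whenever $\sigma=\tau$ on $S_0$. The pattern $-\tau$ is then a trap too. The system is *captured* when $\tau_iz_i\ge\gamma/2$ on all of $S_0$, or when this holds for $-\tau$.

If $\tau_iz_i(t_0)\ge\gamma/2$ and $\tau_iH_i\ge\gamma$ on $[t_0,t)$, and no reflection occurs, then

$$\tau_iz_i(t)\ge\frac\gamma2-\big|\eta_i(t)-e^{t_0-t}\eta_i(t_0)\big|. \tag{S5}$$

The quantity inside the bars is $\int_{t_0}^te^{r-t}\sqrt{2T}\,d\beta_i$, the noise *injected* since $t_0$. A captured pattern therefore persists as long as the injected noise on $S_0$ stays below $\gamma/2$.

## 2. Single flips and settling

The first lemma shows that downhill flips can be made one at a time, with a probability that does not vanish as $T\to0$. It holds however abruptly the temperature falls. Every time window used below ends by $t_f$.

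Let $m$ amplitudes obey $dz_i=(-z_i+F_i)dt+\sqrt{2T}\,d\beta_i$, with adapted forces $F_i$ and positive nonincreasing $T$. Fix $0<\gamma\le R$, a sign vector $s$ and a set $U$ of spins. Let $O_s$ be the closed orthant of $s$. Call the evolution *admissible* as long as both of the following hold.

- For all $i$, $|F_i|\le R$ and $|z_i|\le3R$.
- In the interior of $O_s$, $s_iF_i\le-\gamma$ for $i\in U$ and $s_iF_i\ge\gamma$ for $i\notin U$.

**Lemma 1.** *There are $p,T_0>0$, with $p$ and $T_0/\gamma^2$ depending only on $m$ and $R/\gamma$, such that the following holds. Suppose that $z\in O_s$ and $T\le T_0$ at a stopping time. With conditional probability at least $p$, within time $\log(10R/\gamma)$, either admissibility fails or:*

- *if $U\neq\emptyset$, $z$ reaches $O_{s'}$, where $s'$ is $s$ with one spin of $U$ reversed;*
- *if $U=\emptyset$, $z$ reaches a point with $s_iz_i\ge\gamma/2$ for all $i$.*

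*Proof.* Take $s=(+,\dots,+)$ and start the clock at zero. Set

$$e^\ell=10R/\gamma,\qquad\Lambda=2e^\ell\log(4m),\qquad T_0=\gamma^2/(1+2\Lambda).$$

In the variable $q=e^t-1$, the amplitudes $Z_i=e^tz_i$ obey $dZ_i=F_i\,dq+dY_i$. The $Y_i$ are independent Gaussian martingales with variance $\Sigma(q)=\int_0^q2T\,(1+q')\,dq'$.

The ratio $\Sigma(q)/q^2$ diverges at zero and is at most $\gamma^2$ at $q=1/\Lambda$. So $\Sigma(q_0)=\gamma^2q_0^2$ for some $q_0\in(0,1/\Lambda]$. Since $T$ is nonincreasing, $2T\le\gamma^2q_0$ after $q_0$.

Consider two independent events. The first is that $Y_i(q_0)\ge(R+\Lambda\gamma)q_0$ for all $i$. It has probability $\Phi(-R/\gamma-\Lambda)^m$. The second is that

$$|Y_i(q)-Y_i(q_0)|<\Lambda\gamma q_0+\tfrac\gamma4(q-q_0)\qquad\text{for all $i$ and }q_0\le q\le e^\ell-1 .$$

The variance rate on this range is at most $\gamma^2q_0e^\ell$. By the exponential martingale inequality, the second event fails with probability at most $2m\exp(-\Lambda e^{-\ell}/2)=1/2$.

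Suppose both events occur and the evolution stays admissible. Then $\Lambda\gamma q_0\le Z_i(q_0)\le4R$. From $q_0$ until some amplitude vanishes,

$$Z_i>\tfrac34\gamma(q-q_0)\quad(i\notin U),\qquad Z_i<5R-\tfrac34\gamma(q-q_0)\quad(i\in U).$$

At $q=e^\ell-1$ we have $\frac34\gamma(q-q_0)\ge6R$. If $U\ne\emptyset$, some amplitude must vanish by then, and the first to do so lies in $U$. If $U=\emptyset$, then $z_i\ge6Re^{-\ell}>\gamma/2$ for all $i$. ∎

The proof uses the equation only while $|z_i|\le3R$, so clipping at $4R$ or beyond has no effect on it.

**Settling.** Suppose that, for each $s$, the set $U(s)$ consists of the spins whose reversal lowers a fixed energy function. Require admissibility in every orthant. At most $2^m$ successful applications of Lemma 1 then lead to a local minimum $s$ of that function, with all $s_iz_i\ge\gamma/2$. We say that the spins have *settled*.

After a failed application we start again. Hence, for any $\epsilon>0$, with probability at least $1-\epsilon$ the spins settle, or admissibility fails, within a time depending only on $m$, $R/\gamma$ and $\epsilon$.

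## 3. Traps that are cheap to enter

Let $\tau$ be a trap on $S_0$ with margin $\gamma\le\min(1,R)$. Let $S\supseteq S_0$ be a set of spins with $\Delta_i\le R$, and assume $b\ge4R$.

Call the trap *cheap* if there are $\ell,p,T_0>0$ with the following property. Start at any time with $T\le T_0$, from any state with $|z_i|\le2R$ on $S$. Then some bounded adapted force $u$, added to the drift on $S$ and satisfying

$$\int|u|^2dt\le\gamma^2/2000, \tag{S6}$$

leads to capture within time $\ell$ with probability at least $p$. The force is only a device for estimating the probability of a noise fluctuation.

**Lemma 2.** *Consider a cheap trap, and let $P$ be the probability that the readout equals $\pm\tau$ on $S_0$.*

*(a) For each $\epsilon>0$ there is $\theta_+>0$ such that $P\ge1-\epsilon$ in every run with $\theta_*\le\theta_+$.*

*(b) There is $c>0$ such that $P\ge c$ in every run.*

*The constants depend only on $|S|,R,\gamma,\ell,p,T_0$ and, in (a), on $\epsilon$.*

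*Proof.* Put $\Gamma=\gamma^2/480$, and take $\theta_+\le T_0$ to be a small power of $1/2$. Call the noise *quiet* when $|\eta_i|<\gamma/4$ on $S$. This implies $|z_i|\le2R$ on $S$. By Eq. (S4), quietness fails during a unit interval of epoch $\theta$ with probability at most $2|S|e^{-2\Gamma/\theta}$.

*Part (a), annealed runs.* Call an epoch $\theta\le\theta_+$ *long* if its length is at least $e^{\Gamma/\theta}$. One exists, because $\Gamma\le1$. Take the last long epoch $\theta$, and let $\mathcal I$ be its final stretch of length $e^{\Gamma/\theta}$. The noise is quiet from the start of $\mathcal I$ until $t_f$, except with probability at most

$$\sum_{\theta'\le\theta_+}2|S|\,\big(e^{\Gamma/\theta'}+1\big)e^{-2\Gamma/\theta'}. \tag{S7}$$

The sum runs over powers of $1/2$ and tends to zero with $\theta_+$.

Equation (S3) gives $v(t+1)\le e^{-2}v(t)+T(t)$. Hence $\theta/3\le T\le\theta$ on $\mathcal I$, apart from its last unit of time. Divide the remainder into windows of length $\ell$.

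Consider a window that starts with $|z_i|\le2R$ on $S$. By Girsanov's theorem, the density of the forced law with respect to the true law has second moment at most

$$\exp\Big(\sup\int\frac{|u|^2}{2T}dt\Big)\le\exp\Big(\frac{3\gamma^2}{4000\,\theta}\Big)\le e^{\Gamma/(2\theta)}.$$

By Cauchy–Schwarz, the true dynamics is captured in this window with conditional probability at least $p^2e^{-\Gamma/(2\theta)}$.

There are $\lfloor(e^{\Gamma/\theta}-1)/\ell\rfloor$ windows. So the probability that the noise is quiet and no capture occurs also tends to zero with $\theta_+$. After a capture, quietness and Eq. (S5) preserve the pattern until $t_f$.

*Part (a), steady-state runs.* As $T\to0$, with probability tending to one, $|z_i(0)|\le3R/2$ on $S$. Repeat the argument on $[0,e^{\Gamma/T}]$, with $\eta_i$ replaced by the noise injected since time zero. This noise obeys Eq. (S4) with $\theta=T$. While it is quiet, $|z_i|\le2R$ on $S$, so these spins are not reflected. The law at the final time is the stationary law.

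*Part (b), annealed runs.* Fix $\theta_+$ so that the errors in part (a) total at most $1/2$. If some epoch is long, the argument above gives $P\ge1/2$.

Otherwise let $t_0$ be the first time at which $v=\theta_+$, or $t_f$ if there is none. With probability at least $\Phi(-2R/\sqrt{\theta_+})^{|S_0|}$, we have $\tau_i\eta_i(t_0)\ge2R$ on $S_0$. By Eq. (S2) this implies capture. The noise injected after $t_0$ is independent of that event. By Eq. (S7), it stays below $\gamma/2$ with probability at least $1/2$.

*Part (b), steady-state runs.* Only $T>\theta_+$ remains. For the truncated Gaussian, $\Pr[\tau_i\eta_i\ge2R]$ increases with $T$ and with the clipping level. It is therefore at least its positive value at temperature $\theta_+$ and clipping level $4R$. The $\eta_i$ are independent, which finishes the proof. ∎

## 4. A chain that fills with domain walls

Fix $n\ge4$, an irrational $\delta\in(0,n^{-2})$, a weight $0<w\le1$, an odd integer $M$ and an integer $M'\ge M$. Put $K=Mw$ and $w'=K/M'$.

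The *chain* has hub spins $1,\dots,n$ and bundles of spins $D_0,\dots,D_n$. Hubs $i$ and $i+1$ are joined by the direct coupling $-2i\delta K$. The other couplings are as follows.

| Bundle | Size | Couplings of each member |
|---|---|---|
| $D_0$ | $M'$ | $w'$ to hub $1$ |
| $D_i$, $1\le i<n$ | $M$ | $(1+\delta)w$ to hub $i$, and $w$ to hub $i+1$ |
| $D_n$ | $M$ | $2w$ to hub $n$ |

The graph is planar. Reversing the sign convention of all bundle spins makes every coupling negative, and leaves the law of the decoded energy unchanged. The chain is thus a Max-Cut instance.

We have $\Delta_i\le R:=4K$ for hubs and $\Delta_j\le3w$ for bundle spins. Also $W\ge2nK$, and the direct bonds have total weight $\delta n(n-1)K\le K$. The all-plus state gives

$$E_0\le-W+2K\le-(1-1/n)W. \tag{S8}$$

If the hubs alternate in sign, each spin of $D_1,\dots,D_{n-1}$ contributes at least $-\delta w$. Whatever the bundles do,

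$$E\ge-K\big[3+\delta(n^2-1)\big]\ge-2W/n. \tag{S9}$$

For $1\le k\le n$, the *$k$-tail* is the pattern in which hubs $k,\dots,n$ alternate and each of $D_k,\dots,D_n$ agrees with the hub of the same index. Every tail is a trap with margin $\delta w$. Indeed:

- A bundle spin of the tail has stability at least $\delta w$.
- A hub $i$ with $k\le i<n$ has stability at least $K[(1+\delta)+2i\delta-1-2(i-1)\delta]=3\delta K$.
- Hub $n$ has stability at least $K[1-2(n-1)\delta]\ge K/2$.

**Lemma 3.** *Fix $n,\delta,w,M$. For $M'$ large enough, the $1$-tail, with a suitable margin $\gamma\le\delta w$, is a cheap trap.*

*Proof.* Let $S$ be the whole chain and $S_0=S\setminus D_0$. If all of $D_0$ has the sign $\sigma_0$, it acts on $S_0$ as a field $K\sigma_0$ at hub 1.

In this situation no local field on $S_0$ vanishes. For a hub $i<n$, the number $H_i/w$ is an integer plus an odd multiple of $\delta$, because $M$ is odd. For hub $n$, it is an integer plus a nonzero integer multiple of $\delta$. Let $\gamma\in(0,\delta w]$ be the minimum of $|H_i|$ over $i\in S_0$ and all such configurations. It does not depend on $M'$.

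We next describe the local minima on $S_0$ for given $\sigma_0$. Each bundle agrees with its hub. If $\sigma_{i-1}\ne\sigma_i=\sigma_{i+1}$ for some $1\le i<n$, then hub $i$ has stability

$$K\big[(1+\delta)-1+2(i-1)\delta-2i\delta\big]=-\delta K<0.$$

So every local minimum has $\sigma_0=\dots=\sigma_k$ and alternates from $k$ onward, for some *index* $k\in\{0,\dots,n\}$.

The force acts in rounds, with $\sigma_0$ reversed from one round to the next. During a round, apply $3\sigma_0w'$ to every spin of $D_0$. Wait for time $\log(5R/w')$, and then let $S_0$ settle. Allow a settling time $\ell_1$ with failure probability at most $1/(4n)$. This time does not depend on $M'$. Stop after $n$ rounds, or when the index is at most 1.

Choose $T_0$, depending on $M'$, so that Lemma 1 applies and the following event has probability at least $3/4$. Throughout the rounds, the noise injected into any spin between any two times is below $\min(w',\gamma/2)$.

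On this event all $|z_i|\le3R$. Each spin of $D_0$ feels a force of at least $2w'$ in the direction $\sigma_0$. After the wait, and for the rest of the round,

$$\sigma_0z_j>2w'-(3R+2w')\frac{w'}{5R}-w'\ge0.$$

The settling is therefore admissible.

If a round ends with index at most 1, the system is captured. If it ends with index $k\ge2$, the $k$-tail persists through the next round by Eq. (S5), so the next index is at most $k$. It cannot equal $k$, since $\sigma_0$ has been reversed and $\sigma_k$ has not. Capture thus occurs within $n$ rounds with probability at least $1/2$.

Finally,

$$\int|u|^2dt\le\frac{9nK^2}{M'}\big[\log(20M')+\ell_1\big],$$

which satisfies Eq. (S6) for large $M'$. ∎

By Lemma 2 and Eq. (S9), this single connected graph already defeats the low-temperature steady state.

## 5. Hot readout and fast cooling

Put $\rho=\delta/12$ and consider an annealed run. Call a bundle $D$ *$y$-regular* at time $t$ if, for both choices of sign,

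$$\frac1{|D|}\#\big\{j\in D:\pm\eta_j+y\le\rho\sqrt v\big\}\le\Phi\big(-y/\sqrt v\big)+2\rho .$$

This is a property of the noise alone.

**Lemma 4.** *On an interval of length at most one, $D$ is $y$-regular throughout, except with probability at most $Ce^{-c|D|}$. If $y\ne0$ and $v\le\theta\le1$ on the interval, the bound improves to $Ce^{-c|D|/\theta}$. The constants $C,c>0$ depend only on $\rho$ and $y$.*

*Proof.* The processes $\eta_j/\sqrt v$ are independent stationary Ornstein–Uhlenbeck processes in the clock $\frac12\log V$. This clock has speed $T/v\le1$. Cut the interval into cells, whose number depends only on $\rho$, so that each process moves by more than $\rho$ within a cell with probability at most $\rho/4$.

In each cell, apply Hoeffding's inequality and the Dvoretzky–Kiefer–Wolfowitz inequality. Except with probability $Ce^{-c|D|}$, at most a fraction $\rho/2$ of the processes move that far, and the initial empirical distribution function is within $\rho/2$ of $\Phi$. Throughout the cell, the fraction in question is then at most

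$$\Phi(-y/\sqrt v+2\rho)+\rho\le\Phi(-y/\sqrt v)+2\rho.$$

This proves the first bound, and also the second when $\theta$ is bounded below.

Now let $\theta$ be small. If $y<0$, the condition is vacuous. If $y>0$, a failure requires at least $2\rho|D|$ spins with $\sup|\eta_j|\ge y/2$. By Eq. (S4), this has probability at most

$$2^{|D|}\big(2e^{-y^2/(60\theta)}\big)^{2\rho|D|}\le e^{-c|D|/\theta}.\qquad∎$$

**Proposition 5.** *Let $n\ge4$, and let $\theta_-\le1$ be a power of $1/2$. There are a chain and a smaller power $\theta_+$ of $1/2$ with the following property. If $b\ge\max(1,4R)$, every run with $\theta_*\notin(\theta_+,\theta_-]$ satisfies*

$$\Pr[E\ge-2W/n]\ge1-1/n.$$

*Proof.* Set $w=\rho\sqrt{\theta_-}/4$. We show below that a large $M$ handles all runs with $\theta_*>\theta_-$, uniformly in $M'\ge M$. We then choose $M'$ by Lemma 3 and $\theta_+$ by Lemma 2(a). Together with Eq. (S9), this handles $\theta_*\le\theta_+$.

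Let $\bar\sigma(D)$ be the mean sign in a bundle. When $v\ge\theta_-$, Eq. (S2) gives $|z_j-\eta_j|\le3w<\rho\sqrt v$ for bundle spins. A $0$-regular bundle then has

$$|\bar\sigma(D)|\le4\rho. \tag{S10}$$

*Hot readout.* Suppose an annealed run has $v(t_f)>\theta_-$. By Lemma 4, Eq. (S10) holds at $t_f$ for all bundles, with probability tending to one as $M\to\infty$.

The same is true in a steady state with $T>\theta_-$. There the truncated Gaussian satisfies

$$\Pr[|\eta_j|\le3w]\le\frac{6w}{0.68\sqrt{2\pi\theta_-}}<\rho,$$

and the law of large numbers applies. In both cases $E\ge-4\rho W-K\ge-2W/n$.

*Fast cooling.* It remains to treat annealed runs that reach $v=\theta_-$, first at a time $t_-$, and in which every epoch $\theta\le\theta_-$ is shorter than $e^{1/\theta}$.

Let $\ell$ be the settling time for $n$ spins with $R/\gamma=4/\delta$ and failure probability $1/(2n)$. It does not depend on $M$. Let $\mathcal G$ be the event that:

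- all hubs have $|\eta_i|<\delta K/4$ on $[t_--\ell,t_f]$;
- all bundles are $\delta w$-regular and $(-\delta w)$-regular on $[t_--\ell,t_f]$;
- all bundles are $0$-regular on $[t_--\ell,t_-]$.

On $[t_--\ell,t_-]$ we have $T\le v\le e^{2\ell}$. Equation (S4) and Lemma 4 give

$$\Pr[\mathcal G^c]\le C'\Big(e^{-c'M}+\sum_{\theta\le\theta_-}e^{(1-c'M)/\theta}\Big),$$

where $C',c'>0$ depend only on $n,\delta,\theta_-$. For large $M$ this is at most $1/(2n)$.

We first show that the hubs alternate at some time before $t_-$. On $\mathcal G$, during $[t_--\ell,t_-]$, Eq. (S10) bounds the field of the bundles on any hub by $12\rho K=\delta K$. The field of the direct bonds always has magnitude at least $2\delta K$. For $i<n$ its sign is $-\sigma_{i+1}$, so the only local minima of the direct energy are the two alternating patterns.

Apply settling to the hubs, using the direct energy and $\gamma=\delta K$. The evolution is admissible on $\mathcal G$. The temperature condition holds for large $M$, because $T_0$ is proportional to $K^2$. So with probability at least $1-1/n$, the event $\mathcal G$ occurs and there is a time $t_0\in[t_--\ell,t_-]$ at which all hubs satisfy $\tau_iz_i\ge\delta K/2$, for an alternating $\tau$.

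We next show that this pattern survives while the bundles polarize. As long as the hubs keep their signs, $\tau_iH_j\ge y$, where $y=\delta w$ for $j\in D_i$ and $y=-\delta w$ for $j\in D_{i-1}$. Equation (S3) gives $e^{t_0-t}\le\sqrt{v(t)/\theta_-}$. By Eq. (S2),

$$\tau_iz_j(t)\ge\tau_i\eta_j(t)+y-4we^{t_0-t}\ge\tau_i\eta_j(t)+y-\rho\sqrt{v(t)}.$$

Put $\mu=2\Phi(\delta w/\sqrt v)-1\ge0$. Regularity now yields

$$\tau_i\bar\sigma(D_i)\ge\mu-4\rho,\qquad\tau_i\bar\sigma(D_{i-1})\ge-\mu-4\rho.$$

Hub $i$ is coupled to $D_{i-1}$ with total weight $K$, and to $D_i$ with total weight between $K$ and $2K$. The bundles therefore contribute at least $-12\rho K=-\delta K$ to its stability. The direct bonds contribute at least $2\delta K$.

Hence $\tau_iH_i\ge\delta K$, and by Eq. (S5) no hub amplitude can be the first to vanish. The hubs alternate at $t_f$, and Eq. (S9) applies. ∎

## 6. Proof of Theorem 1

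Take $n\ge\max(4,3/\epsilon)$. Apply Proposition 5 a total of $n$ times, starting from $\theta_-=1$ and using each $\theta_+$ as the next $\theta_-$. This gives $n$ types of chain with disjoint windows $(\theta_+,\theta_-]$.

Form a disjoint union, with multiplicities chosen so that the total weights of the types agree within a factor of two. Scale the couplings down to suit the given $b$, as in Sec. 1.

In any run, $\theta_*$ lies in at most one window. The corresponding type carries at most a fraction $2/n$ of the weight. Every other chain has mean energy at least $-3/n$ times its own weight. The union therefore has $\langle E\rangle\ge-5W/n$.

Now take $k$ disjoint copies of this union, so that $k$ is proportional to $N$. The copies evolve independently, and Hoeffding's inequality gives

$$\Pr[E\le-6W/n]\le e^{-k/(2n^2)}.$$

Outside this event the cut is smaller than $(\frac12+\frac3n)W$. By Eq. (S8), the maximum cut is at least $(1-\frac1{2n})W$. ∎

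## 7. Proof of Theorem 2

**The ring.** Take a cycle of large even length $L$, in which spin $k$ lies between bonds $k-1$ and $k$ (mod $L$). Put $\nu=2/(L-3)$. The *ideal* couplings have magnitudes

$$g_k=1+k\nu\quad(0\le k\le L-3),\qquad g_{L-2}=2,\qquad g_{L-1}=3,$$

and exactly one of them is negative. Every configuration therefore violates an odd number of bonds.

Adjacent magnitudes differ by at least $\nu$, so all ideal local fields have magnitude at least $\nu$. In a local minimum, a violated bond must be weaker than both of its neighbors. Only bonds $0$ and $L-2$ qualify, and by parity exactly one of them is violated.

Call a cycle in the lattice *good* if the sum of $|J-J^{\rm ideal}|$ over all edges touching it is at most $\nu/2$. Here $J^{\rm ideal}=0$ off the cycle. On a good cycle, each local field is within $\nu/2$ of its ideal value, whatever the outside spins do. The pattern that violates only bond $L-2$ is thus a trap with margin $1/2$.

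**The trap is cheap.** Let $S=S_0$ be the cycle, and take $R=7$. First let the ring settle without any force, using the ideal energy and $\gamma=\nu/2$ in Lemma 1.

If the violated bond is then $0$, move it from $k$ to $k+1$ for $k=0,\dots,L-3$, as follows. In the pattern $s$ that violates only bond $k$, spin $k$ has ideal stability at least $-\nu$. Spin $k+1$ has ideal stability at most $\nu$, and all other spins have at least 2. Apply the forces

$$u_k=2\nu s_k,\qquad u_{k+1}=-2\nu s_{k+1}.$$

Lemma 1 then applies with $U=\{k+1\}$ and $\gamma=\nu/2$. Switch the force off if a step exceeds its allotted time.

Once the violated bond is $L-2$, one unforced application of Lemma 1 with $U=\emptyset$ and $\gamma=1/2$ gives capture. The total cost is

$$\int|u|^2dt\le8\nu^2(L-2)\log(140/\nu)=O\Big(\frac{\log L}{L}\Big).$$

Fix $L$ so that Eq. (S6) holds with the trap margin $1/2$.

With probability at least some $p'(L)>0$, all steps succeed or admissibility fails. The latter requires an amplitude to grow from $2R$ to $3R$ in bounded time, which has probability below $p'/2$ when $T_0$ is small. The trap is therefore cheap, with constants independent of the rest of the lattice. By Lemma 2(b), in every run each good cycle is read out in its trap with probability at least a constant $c_1>0$.

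**Counting rings.** Scale the ideal couplings and the tolerance by $\lambda=b/28$, so that the clipping condition of Sec. 3 holds.

The boundary of a $2\times\frac L2$ block of sites is a cycle of length $L$. A large torus contains a number of its translates proportional to $N$, with no edge touching two of them. Each is good independently, with a fixed positive probability. So with probability tending to one there are at least $c_2N$ good cycles, where $c_2=c_2(d,b)>0$.

On a trapped cycle, replace the pattern by one that violates only bond $0$. This lowers the total energy by at least $(2-\nu)\lambda\ge\lambda$, whatever the outside spins are. Treating the trapped cycles one after another shows that $E-E_0$ is at least $\lambda$ times their number. Hence

$$\langle E\rangle-E_0\ge\lambda c_1c_2N$$

in every run. ∎
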